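# Deconvolution for the Wasserstein Metric by a One-Sided Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Caillerie, Chazal, Dedecker and Michel [1] have bounded the quadratic Wasserstein risk of the normalized positive part of the kernel deconvolution estimator, for an arbitrary compactly supported measure on $\mathbb R^d$. We give a short and self-contained proof of their bound. The estimator is coupled directly with the unknown measure, so that only the mass it puts in excess of the smoothed density has to be paid for. Normalization can only reduce this excess, and the normalizing constant never has to be estimated. The variance is then controlled with a single submultiplicative weight. The estimator is unchanged, the noise need not be symmetric, and the bias term gets its optimal constant.

**Key-words:** Deconvolution, Wasserstein distance, coupling, rates of convergence

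## 1 Introduction

Data sampled on a geometric shape are often recorded with a measurement error. Under regularity assumptions, [4] show that the topology of the support of a measure $\mu$ can be read off any sufficiently good approximation $\nu$ of $\mu$. The quality of the approximation is measured by

$$W_2^2(\nu,\mu)=\inf \mathbb E\|T-X\|^2,$$

where the infimum runs over all pairs of random vectors $T$ and $X$ with laws $\nu$ and $\mu$. One is thus led to estimate $\mu$ for this metric from noisy observations, without assuming that it has a density.

This problem is treated in [1]. The estimator $\hat\mu_n$ proposed there is the positive part of the deconvolution estimator of [3] and [13], multiplied by a random normalizing constant $\alpha_n$. The main result of [1] is its Proposition 2, a nonasymptotic bound on $\mathbb E(W_2^2(\hat\mu_n,\mu))$ from which all its rates of convergence follow. (Theorem 1 of that paper is quoted from [4] as motivation.)

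The proof in [1] first splits the risk by the triangle inequality for $W_2$. It then compares $W_2^2$ with a weighted total variation, as in [9], and controls the error caused by $\alpha_n$. Finally it bounds $d+1$ integrals of the standard deviation by iterated Cauchy–Schwarz inequalities and Plancherel's identity. The only other proof known to us is in [6], where the same steps, with Theorem 6.15 of [14] for the comparison, give an extension to $W_p$ and to unbounded supports. Later works use other estimators: see [5] for dimension one, [11] for $W_1$, and [12] for distribution functions.

Our starting point is that total variation measures more than is needed. It counts both an excess and a deficit of mass, and normalization creates a deficit which must then be estimated. When $\mu$ has bounded support, a direct coupling with $\mu$ involves the excess alone. The triangle inequality, the total variation comparison and the study of $\alpha_n$ all disappear, and the only fact used about $\alpha_n$ is that $\alpha_n\le 1$. One application of Cauchy–Schwarz and one Plancherel formula complete the proof.

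The ingredients have classical origins. The coupling is built from the maximal coupling (see [10]), which also underlies the comparison in [14]. The remark that normalization reduces the excess is familiar in $\mathbb L_1$ density estimation, where it shows that passing to the normalized positive part does not increase the error (see [7]). The weighted Cauchy–Schwarz step goes back to [2] and is used in [9]; this step and the Fourier computation are retained from [1] in condensed form. Our contribution is the one-sided bound of Lemma 1 and its use to remove the first half of the earlier proof.

The proof occupies Sections 2.2 to 2.4, and the rates are deduced in Sections 2.5 and 2.6. The intermediate inequality of [1, Proposition 1] is no longer needed, but we recover it in Appendix A for completeness.

## 2 The Wasserstein risk of the deconvolution estimator

We write $\|\cdot\|$ for the Euclidean norm, $\star$ for convolution, and $a^\pm=\max(\pm a,0)$. The Fourier transform of a finite measure $\lambda$ is $\lambda^*(u)=\int e^{i\langle u,x\rangle}\lambda(dx)$. A function is identified with the measure of which it is the density.

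### 2.1 The convolution model

The observations are

$$Y_i=X_i+\varepsilon_i,\qquad 1\le i\le n,$$

where the $2n$ vectors $X_i,\varepsilon_i$ of $\mathbb R^d$ are independent. The law $\mu$ of the $X_i$ is unknown and supported in $[-M,M]^d$, so that $\|X_i\|\le R:=M\sqrt d$. The law $\mu_\varepsilon$ of the $\varepsilon_i$ is known and has a finite sixth moment, and $\mu_\varepsilon^*$ does not vanish. In [1], $\mu_\varepsilon$ is moreover symmetric.

### 2.2 The estimator

Let $K$ be a continuous symmetric probability density with a finite second moment, such that $K^*$ has compact support. For an invertible matrix $H$, put

$$K_H(x)=\frac{K(H^{-1}x)}{|\det H|},\qquad B(H)=\int\|x\|^2K_H(x)\,dx,\qquad f=\mu\star K_H .$$

The rescaled deconvolution kernel is the real, bounded and continuous function

$$\kappa(x)=\frac1{(2\pi)^d}\int e^{-i\langle u,x\rangle}\,\frac{K_H^*(u)}{\mu_\varepsilon^*(u)}\,du .$$

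As in [1], we work with an integrable $\kappa$; this property is verified in Section 2.4 for the kernel of the main result. Set

$$\hat f_n(x)=\frac1n\sum_{i=1}^n\kappa(x-Y_i),\qquad \alpha_n=\Big(\int\hat f_n^+\Big)^{-1},\qquad \hat g_n=\alpha_n\hat f_n^+ .$$

The estimator $\hat\mu_n$ of [1] has density $\hat g_n$.

By Fourier inversion, $\kappa^*=K_H^*/\mu_\varepsilon^*$. It follows that $\kappa\star\mu_\varepsilon=K_H$, whence $\mathbb E(\hat f_n(x))=f(x)$. It also follows that $\int\hat f_n=\kappa^*(0)=1$, whence $\alpha_n\le1$. Since $f\ge0$, we obtain the pointwise bound

$$(\hat g_n-f)^+\le(\hat f_n^+-f)^+=(\hat f_n-f)^+. \tag{1}$$

### 2.3 A general upper bound

For $x\in\mathbb R^d$ and a nonnegative measure $\lambda$, define

$$w(x)=(1+\|x\|)^4\prod_{j=1}^d(1+|x_j|)^2\qquad\text{and}\qquad N(\lambda)=\int w\,d\lambda .$$

Each factor of $w$ is submultiplicative, so that $w(x+y)\le w(x)w(y)$.

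**Proposition 1.** *For every $n\ge 1$,*

$$\mathbb E(W_2^2(\hat\mu_n,\mu))\le B(H)+(1+R)^2\sqrt{\frac{2^d\,N(\mu)\,N(\mu_\varepsilon)\,N(\kappa^2)}{n}} .$$

**Proof of Proposition 1.** The transport part of the argument is the following deterministic inequality.

**Lemma 1.** *For every probability density $g$ on $\mathbb R^d$,*

$$W_2^2(g,\mu)\le B(H)+\int(R+\|x\|)^2\,(g-f)^+(x)\,dx .$$

**Proof of Lemma 1.** Let $\delta=\int(g-f)^+=1-\int\min(f,g)$. Take four independent random variables: $X$ with law $\mu$, $Z$ with density $K_H$, $U$ uniform on $[0,1]$, and $V$ with density $(g-f)^+/\delta$ (take $V=0$ if $\delta=0$). The sum $S=X+Z$ has density $f$. Define

$$\Gamma=\{Uf(S)\le g(S)\},\qquad T=S\ \text{ on }\Gamma,\qquad T=V\ \text{ on }\Gamma^c .$$

We have $\mathbb P(S\in dx,\Gamma)=\min(f,g)(x)\,dx$, and so $\mathbb P(\Gamma^c)=\delta$. As $V$ is independent of $\Gamma$, the density of $T$ is $\min(f,g)+(g-f)^+=g$. The distance $\|T-X\|$ equals $\|Z\|$ on $\Gamma$ and is at most $R+\|V\|$ on $\Gamma^c$. Hence

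$$\mathbb E\|T-X\|^2\le \mathbb E\|Z\|^2+\delta\,\mathbb E\big((R+\|V\|)^2\big),$$

which is the stated bound. □

Apply Lemma 1 to $g=\hat g_n$ for each value of the sample, and use (1). Since $\int\prod_j(1+|x_j|)^{-2}dx=2^d$, the Cauchy–Schwarz inequality for the measure $\mathbb P\otimes dx$ gives

$$
\begin{aligned}
\mathbb E(W_2^2(\hat\mu_n,\mu))-B(H)&\le(1+R)^2\;\mathbb E\int(1+\|x\|)^2\,|\hat f_n(x)-f(x)|\,dx\\
&\le(1+R)^2\Big(2^d\int w(x)\operatorname{Var}(\hat f_n(x))\,dx\Big)^{1/2}.
\end{aligned}
$$

Now $n\operatorname{Var}(\hat f_n(x))\le\mathbb E(\kappa^2(x-Y_1))$. Translating $x$ by $Y_1$ and using the submultiplicativity of $w$, we get

$$n\int w(x)\operatorname{Var}(\hat f_n(x))\,dx\le\mathbb E\int w(X_1+\varepsilon_1+x)\,\kappa^2(x)\,dx\le N(\mu)N(\mu_\varepsilon)N(\kappa^2).\qquad\square$$

### 2.4 Noise with independent coordinates

Suppose now that $\mu_\varepsilon=\mu_1\otimes\cdots\otimes\mu_d$. Following [1], take $H=\operatorname{diag}(h_1,\dots,h_d)$ and $K=k^{\otimes d}$, where

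$$k(t)=\frac3{8\pi}\Big(\frac{4\sin(t/4)}{t}\Big)^4 .$$

The transform of $k$ is the cubic spline $k^*(u)=2\big((1-|u|)^+\big)^3-\big((1-2|u|)^+\big)^3$. It vanishes outside $[-1,1]$ and is of class $C^2$ with a Lipschitz second derivative. Here $B(H)=\beta(h_1^2+\dots+h_d^2)$, where $\beta=\int t^2k(t)\,dt=12$.

The functions $r_j=1/\mu_j^*$ are of class $C^6$ by the moment assumption. With $\|v\|_h^2=\int_{-1/h}^{1/h}|v(u)|^2du$, let

$$I_j(h)=\sqrt{\|r_j\|_h^2+\|r_j'\|_h^2},\qquad J_j(h)=\sqrt{\|r_j\|_h^2+\|r_j'''\|_h^2}+h\|r_j''\|_h+h^2\|r_j'\|_h .$$

We can now state the main result.

**Proposition 2.** *There is a constant $L$, depending only on $d$, $M$ and the moments $\mathbb E(\varepsilon_{1,j}^2)$, $\mathbb E(\varepsilon_{1,j}^6)$, such that for all $n\ge1$ and all $(h_1,\dots,h_d)\in(0,1]^d$,*

$$\mathbb E(W_2^2(\hat\mu_n,\mu))\le\beta(h_1^2+\dots+h_d^2)+\frac L{\sqrt n}\sum_{\ell=1}^dJ_\ell(h_\ell)\prod_{j\ne\ell}I_j(h_j). \tag{2}$$

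**Remark 1.** Proposition 2 of [1] is the same inequality with $2\beta$ in place of $\beta$ and with the additional term $Ln^{-1/2}\prod_jI_j(h_j)$. It therefore follows from (2). The constant $\beta$ cannot be lowered: if $\mu=\mu_\varepsilon=\delta_0$, then $\hat g_n=K_H$ and the risk equals $B(H)$ for every $n$.

**Remark 2.** The only property of the density $\hat g_n$ that we use is $\hat g_n\le\hat f_n^+$. Thus (2) also holds, for instance, for the correction $(\hat f_n-\xi)^+$ studied in [8], where $\xi\ge0$ is chosen to give total mass one.

**Proof of Proposition 2.** Below, $C$ denotes constants depending only on $d$. We have $\kappa=\kappa_1\otimes\cdots\otimes\kappa_d$, where $\kappa_j$ is the inverse Fourier transform of $q_j(u)=k^*(h_ju)\,r_j(u)$. The function $q_j$ is compactly supported and of class $C^2$ with a Lipschitz second derivative. For $0\le m\le3$, Plancherel's identity and Leibniz's rule therefore give

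$$2\pi\int t^{2m}\kappa_j^2(t)\,dt=\int|q_j^{(m)}(u)|^2du\le C\sum_{s=0}^mh_j^{2(m-s)}\,\|r_j^{(s)}\|_{h_j}^2 .$$

As $h_j\le1$, the cases $m=0,1,3$ yield

$$\int(1+t^2)\kappa_j^2(t)\,dt\le C\,I_j(h_j)^2,\qquad\int(1+t^6)\kappa_j^2(t)\,dt\le C\,J_j(h_j)^2. \tag{3}$$

The first bound shows that $\kappa_j$ is the product of $(1+t^2)^{-1/2}$ and a square integrable function. So $\kappa$ is integrable, and Proposition 1 applies.

If $x_\ell$ is a coordinate of $x$ of largest modulus, then $1+\|x\|\le\sqrt d\,(1+|x_\ell|)$. Consequently

$$w(x)\le C\sum_{\ell=1}^d(1+x_\ell^6)\prod_{j\ne\ell}(1+x_j^2). \tag{4}$$

Integrating (4) against $\mu$ and against the product measure $\mu_\varepsilon$ bounds $N(\mu)N(\mu_\varepsilon)$ in terms of $d$, $M$ and the stated moments. Integrating it against the product function $\kappa^2$ and using (3), we find

$$N(\kappa^2)\le C\sum_{\ell=1}^dJ_\ell(h_\ell)^2\prod_{j\ne\ell}I_j(h_j)^2\le C\Big(\sum_{\ell=1}^dJ_\ell(h_\ell)\prod_{j\ne\ell}I_j(h_j)\Big)^2 .$$

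Inserting these bounds in Proposition 1 proves (2). □

### 2.5 Linear images of a noise with independent coordinates

Let $\varepsilon_i=A\eta_i$, where $A$ is a known invertible matrix and $\eta_i$ has independent coordinates. The vectors $A^{-1}Y_i=A^{-1}X_i+\eta_i$ follow the model of Section 2.4, which provides an estimator $\hat\nu_n$ of the law $\nu$ of $A^{-1}X_1$. As in [1], let $\hat\mu_n$ be the image of $\hat\nu_n$ under $A$. Applying $A$ to both members of a coupling gives

$$W_2^2(\hat\mu_n,\mu)\le\|A\|^2\,W_2^2(\hat\nu_n,\nu),$$

where $\|A\|$ is the operator norm. The rates below thus carry over to such noises.

### 2.6 Rates of convergence

For fixed bandwidths, the last term of (2) tends to zero. The risk therefore tends to zero when the bandwidths decrease to zero slowly enough. In the following cases, which cover the four examples of [1], $C$ does not depend on $n$ or on the bandwidths.

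**Case 1: no noise, and convolutions of Laplace noise.** Let $\mu_j^*(u)=(1+u^2)^{-a_j}$ with integers $a_j\ge0$, and let $a=a_1+\dots+a_d$. Since $r_j$ is a polynomial of degree $2a_j$, both $I_j(h)$ and $J_j(h)$ are at most $Ch^{-2a_j-1/2}$. With all bandwidths equal to $h=n^{-1/(d+4+4a)}$, we get

$$\mathbb E(W_2^2(\hat\mu_n,\mu))\le C\big(h^2+n^{-1/2}h^{-2a-d/2}\big)\le C\,n^{-2/(d+4+4a)} .$$

The rate is $n^{-2/(d+4)}$ without noise, $n^{-2/(d+8)}$ for a Laplace noise in one direction, and $n^{-2/(5d+4)}$ for a Laplace noise in every direction.

**Case 2: Gaussian noise in one or several directions.** Let the first $p\ge1$ coordinates of the noise be standard Gaussian, and let the others be zero. Then $I_j(h)$ and $J_j(h)$ are at most $Ch^{-7/2}e^{1/(2h^2)}$ for $j\le p$, and at most $Ch^{-1/2}$ for $j>p$. For $n\ge e^{2p}$, take $h_j=\sqrt{2p/\log n}$ if $j\le p$, and $h_j=n^{-1/(5(d-p))}$ if $j>p$. Then

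$$\mathbb E(W_2^2(\hat\mu_n,\mu))\le C\Big(\frac1{\log n}+n^{-\frac12+\frac14+\frac1{10}}(\log n)^{7p/4}\Big)\le\frac C{\log n}.$$

## A The bias-variance inequality

Nothing above depends on this appendix. We recover Proposition 1 of [1], with its constant $2C(H)$ replaced by $C(H)$. That statement does not involve $R$, so we follow [1] here and estimate the deficit of mass as well.

**Proposition 3.** *In the setting of Section 2.2, let $C(H)=B(H)+\int\|x\|^2\mu(dx)$. Then*

$$\mathbb E(W_2^2(\hat\mu_n,\mu))\le2B(H)+4\int\big(C(H)+\|x\|^2\big)\sqrt{\operatorname{Var}(\hat f_n(x))}\,dx .$$

**Proof of Proposition 3.** Fix the sample and use the coupling of Lemma 1 with $g=\hat g_n$. It satisfies $\|T-X\|^2\le2\|Z\|^2+4(\|V\|^2+\|S\|^2)\mathbf 1_{\Gamma^c}$, so that

$$W_2^2(\hat\mu_n,\mu)\le2B(H)+4\int\|x\|^2\big((\hat g_n-f)^++(f-\hat g_n)^+\big)\,dx .$$

Put $D=\hat f_n-f$. By (1), $(\hat g_n-f)^+\le D^+$. Since $\hat g_n\ge\alpha_n\hat f_n$ and $0<\alpha_n\le 1$, we also have

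$$(f-\hat g_n)^+\le D^-+(1-\alpha_n)f,\qquad 1-\alpha_n\le\frac1{\alpha_n}-1=\int(\hat f_n^+-f)\le\int|D| .$$

Finally $\int\|x\|^2f(x)\,dx=C(H)$, because $Z$ is centered and independent of $X$. Hence

$$W_2^2(\hat\mu_n,\mu)\le2B(H)+4\int\big(C(H)+\|x\|^2\big)|D(x)|\,dx .$$

Take expectations and use $\mathbb E|D(x)|\le\sqrt{\operatorname{Var}(\hat f_n(x))}$. □
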